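# Adjacent Swaps in Dynamic Necklace Splitting: Two Colors Versus Three

Claude

*Autonomous unpublished manuscript*

**Abstract.** A necklace of $m$ beads in $n$ colors is split fairly among $k$ agents, and adjacent beads are repeatedly swapped. We ask how many beads must change owners. For fixed $n\ge3$ and $k\ge2$, no constant number of cuts makes swaps cheap. With $n(k-1)+r$ cuts and $r$ fixed, the optimal amortized number of reassigned beads is $m^{\Theta(1/(r+1))}$. For a polylogarithmic bound, $\Theta(\log m/\log\log m)$ cuts are necessary and sufficient. Both statements also hold for update time when every bead stores its owner, and the lower bounds hold even if the swaps are known in advance. Two colors behave differently. With $2(k-1)$ cuts, a swap can still force $\Omega(m/k)$ reassignments, but any $t$ swaps can be processed in $O(k(t+m))$ total time.

## 1 Introduction

Advani, Asudeh, Dehghankar, and Sintos [2] introduced dynamic necklace splitting, in which a fair division is maintained while the necklace changes. Their simplest update is a swap of two adjacent beads, and for fixed numbers of colors and agents, their exact algorithms spend linear time on it. We determine how far this cost can be reduced. The answer changes sharply between two colors and three.

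### 1.1 Problem Setup

A necklace $S$ is a string of $m$ beads, of which $m_i>0$ have color $i\in[n]$. There are $k\ge2$ agents, and $k$ divides every $m_i$. An *allocation* assigns an owner to each position. A *cut* is a pair of adjacent positions with different owners. An allocation is *$\varepsilon$-fair* if, for every $i$, each agent owns between $(1-\varepsilon)m_i/k$ and $(1+\varepsilon)m_i/k$ beads of color $i$. It is *fair* if it is $0$-fair.

A *swap* exchanges two adjacent beads. An algorithm *uses $C$ cuts* if it holds a fair allocation with at most $C$ cuts at the start and after every swap. It may choose the initial allocation. The *recourse* of an update is the number of beads whose owner changes.

### 1.2 Contributions

- Our main result is a lower bound for $n\ge3$. Let $\ell\ge1$ and $N=n(k-1)+\ell(n-2)(k-1)$. With fewer than $N$ cuts, the amortized recourse is $\Omega(m^{1/\ell}/N^6)$, provided that $m\ge2^{\ell+6}N^3$. This holds even for $\frac1{12\ell}$-fair allocations (Section 4).
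- For all $n$, $k$, and $\ell$, we achieve amortized recourse $O(\ell^3nk\,m^{1/\ell})$ using $(2\ell-1)n(k-1)$ cuts. For fixed $n\ge3$, fixed $k$, and any fixed budget of at least $n(k-1)$ cuts, the exponents in the two bounds are within a factor of six (Section 5).
- For $n=2$, we process $t$ swaps in $O(k(t+m))$ time using $2(k-1)$ cuts. With that many cuts, we also show that worst-case recourse $\Omega(m/k)$ is unavoidable for even $m/k\ge400$, which matches the Swap algorithm of [2] (Section 3).

**Table 1.** Recourse per swap for fixed $n$, $k$, and $r$.

| Colors | Cuts | Measure | Bound from [2] | This paper |
|---|---|---|---|---|
| $2$ | $2(k-1)$ | worst case | $O(m)$ | $\Theta(m)$ |
| $2$ | $2(k-1)$ | amortized over at least $m$ swaps | $O(m)$ | $O(1)$ |
| $\ge3$ | $n(k-1)$ | amortized | none | $\Theta(m)$ |
| $\ge3$ | $n(k-1)+r$ | amortized | none | $m^{\Theta(1/(r+1))}$ |
| $\ge3$ | $O(\log m)$ | amortized | $O(m)$ | $O(\log^3m)$ |

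We leave open the exact exponent for general $r$, and whether the factor $k$ in the two-color running time is needed.

### 1.3 Data Structures

In the exact algorithms of [2], each bead records its owner. Update time is then at least the recourse, so our lower bounds are unconditional time lower bounds for that representation. They do not bound the running time of structures that store the allocation implicitly. Our algorithms store owners explicitly, in an array indexed by position, and run on a standard RAM.

### 1.4 Related Work

Necklace splitting originates with Bhatt and Leiserson [7]. Goldberg and West [9] showed that $n$ cuts suffice for two agents, and Alon [3] showed that $n(k-1)$ suffice in general. Alon and Graur [4] gave efficient algorithms that use more cuts.

The closest work is [2]. Its Swap algorithm handles two colors in $O(m/k)$ time, and its DenseSwap algorithm handles the case $m=nk$ in $O(n)$ time. For general $n$, its Fence algorithm takes $O(m/(kn))$ amortized time with $O(nk\log m)$ cuts and also supports relocations over any distance. No lower bound on update cost is given there. Advani and Asudeh [1] study a planar two-color version, including updates of bounded displacement on random input. Ganesan et al. [8] bound data movement for approximately balanced range partitions, which have only one color.

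Our two-color algorithm repairs the same pair of agents as Swap. What is new is the choice of repair and its analysis. Our general algorithm borrows randomly shifted grids [5], rebuilding at geometrically spaced times [6], and the rounding of continuous splittings [3]. Using topological bisection to obtain other proportions goes back to Stromquist and Woodall [12].

### 1.5 Applications

In a fair hash map [11], beads are records sorted by key, colors are demographic groups, and agents are buckets. When keys drift gradually, their order changes by swaps, and recourse counts the records moved between buckets. Our bounds say how many bucket boundaries are needed to keep this traffic low.

## 2 Offline Splitting

A *continuous allocation* is a function $\pi\colon\mathbb R\to[k]$ that is right-continuous and has finitely many discontinuities, called cuts. Let $f_1,\dots,f_n$ be nonnegative integrable functions of bounded support. The *share matrix* $V(\pi)$ has entry $\int_{\pi^{-1}(a)}f_i$ in row $a$ and column $i$. Throughout, $d=n(k-1)$.

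**Theorem 1** (Alon [3]). *Some continuous allocation with at most $d$ cuts gives each agent a $1/k$ fraction of the integral of each $f_i$.*

**Theorem 2** (Hobby and Rice [10]). *Given $q$ integrable real functions on a bounded interval, there is a $\{-1,1\}$-valued function with at most $q$ sign changes that is orthogonal to all of them.*

We derive the following consequence of Theorem 2 in Appendix A.

**Lemma 3.** *Consider a list of continuous allocations, each with at most $c$ cuts, whose length is a power of two. There is a continuous allocation with at most $c+2d$ cuts whose share matrix is the mean of theirs and which, at every point, agrees with some member of the list.*

For two colors, we need a structural notion. An allocation is *noncrossing* if there are no positions $x_1<x_2<x_3<x_4$ such that one agent owns $x_1,x_3$ and another owns $x_2,x_4$. This property is invariant under cyclic rotation.

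A noncrossing allocation has at most $2(k-1)$ cuts. Indeed, an agent whose first and last beads are closest owns a single interval, and deleting that interval removes at most two cuts. The offline algorithm of [11], as presented in [2, Section 2], serves the agents one at a time with a contiguous window of the remaining beads. It therefore finds a fair noncrossing allocation, in $O(m)$ time.

## 3 Swaps with Two Colors

Call the colors red ($\mathsf R$) and blue ($\mathsf B$). Each agent must own $L=m/k$ beads, of which $\rho=m_1/k$ are red.

### 3.1 The Slide Algorithm

We maintain a fair noncrossing allocation. Suppose the beads at $x$ and $x+1$ are swapped, and let each position keep its owner for now. A repair is needed only if the two colors differ and the positions have different owners, say $a$ and $a'$, respectively.

List the positions of these two agents cyclically as $u_s$, with indices modulo $2L$, so that $u_0=x$ and $u_1=x+1$. Since the allocation is noncrossing, $a'$ owns $u_1,\dots,u_L$. Let $\pi_s$ be the allocation that gives $u_{s+1},\dots,u_{s+L}$ to $a'$ and the other listed positions to $a$. Let $e(s)$ be the number of red beads of $a'$ in $\pi_s$, minus $\rho$. Then
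$$e(0)=\pm1,\qquad e(s+L)=-e(s),\qquad |e(s+1)-e(s)|\le1.$$
Hence $e$ has a zero within $L$ steps of $0$ in both directions.

Let $\sigma$ be the sign of $a'-a$. Starting from $s=0$, we increase $s$ if $\sigma e(0)>0$ and decrease it otherwise. We stop at the first zero of $e$ and adopt $\pi_s$. Call this procedure Slide.

**Theorem 4.** *For $n=2$, Slide uses $2(k-1)$ cuts. It takes $O(m/k)$ time for each swap and $O(k(t+m))$ time for any $t$ swaps.*

*Proof.* We first show that every third agent lies in a single gap $(u_s,u_{s+1})$. If both ends of a gap belong to $a$, or both to $a'$, then an agent meeting that gap is contained in it, by the noncrossing property. Only two gaps remain, and one of them, $(u_0,u_1)$, is empty. This proves the claim, and it follows that every $\pi_s$ is noncrossing. The adopted allocation is fair because $e(s)=0$.

If each agent's positions form a cyclic doubly linked list, each step takes constant time. This gives the worst-case bound.

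For the total time, define the *height* of a position $y$ by
$$h(y)=\#\{\text{red beads in }[1,y]\}-\rho y/L.$$
Since $h(m)=h(0)=0$, heights are well defined cyclically. Each gap is a union of fair shares. Therefore $u_{s+1}\equiv u_s+1\pmod L$, and the gaps contribute nothing to height differences. Consequently,
$$u_{s+L}\equiv u_s\pmod L,\qquad e(s)=h(u_{s+L})-h(u_s).$$

Call two positions *inverted* if they are congruent modulo $L$ and one has a strictly smaller owner but a strictly greater height than the other. Let $\Phi$ count the inverted pairs, so $0\le\Phi\le L\binom k2\le km/2$. The swap changes only $h(x)$, which raises $\Phi$ by at most $k-1$.

In a noncrossing allocation with $L$ beads per agent, the gaps between an agent's beads have lengths divisible by $L$. Each agent therefore owns exactly one position in each residue class. Exchanging the owners of an inverted pair then lowers $\Phi$ by at least one. The pair itself ceases to be inverted. An agent whose number lies between the two owners gains no inversions, and the count for every other agent is unchanged.

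The allocations $\pi_{s-1}$ and $\pi_s$ differ by exchanging the owners of $u_s$ and $u_{s+L}$. This pair is inverted in $\pi_{s-1}$ if $\sigma e(s)>0$, and in $\pi_s$ if $\sigma e(s)<0$. If $e(s)=0$, the exchange preserves $\Phi$. Since $e$ keeps its sign until we stop, every step except possibly the last lowers $\Phi$, and the last does not raise it. Thus $t$ swaps cause at most $km/2+kt$ steps. ∎

### 3.2 A Worst-Case Lower Bound

Amortization is necessary in Theorem 4, and the worst-case recourse of Swap is optimal.

**Proposition 5.** *Let $n=2$, and let $L=m/k\ge400$ be even. There is a sequence of swaps on which every algorithm using $2(k-1)$ cuts has an update with recourse $\Omega(m/k)$.*

*Proof.* Let $w=\lfloor L/8\rfloor$. For $0\le s\le w$, define
$$X_s=(\mathsf{RB})^w\,\mathsf R^6(\mathsf{RB})^s\,\mathsf B^6(\mathsf{RB})^{w-s}\,\mathsf R^{4k}.$$
This is the left part of the necklace. The right part consists of copies of $\mathsf{RB}$ and brings the length to $m$.

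We start with $X_0$, but with its substring $\mathsf R^6\mathsf B^6$ replaced by $(\mathsf{RB})^6$. We sort that substring to obtain $X_0$. We then pass from each $X_s$ to $X_{s+1}$ by moving one red bead left across $\mathsf B^6$. Finally, we rearrange the substring $\mathsf B^6\mathsf R^6$ of $X_w$ into $(\mathsf{RB})^6$.

The *excess* of a set of beads is its number of red beads minus its number of blue beads. Each agent needs excess $4$. Cutting also between the two parts leaves at most $2k$ pieces. Every agent needs a right piece, because the left part has only $2w+6<(L-4)/2$ blue beads. A right piece has excess $-1$, $0$, or $1$, so an agent without a left piece needs at least four pieces. It follows that each agent has exactly one piece in each part.

The first piece $[1,x]$ therefore has excess $3$, $4$, or $5$. By inspection of the prefix excesses, $x$ always lies in
$$[2w,2w+18]\ \cup\ [2w+2s,2w+2s+18]\ \cup\ [4w,4w+18],$$
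where $s$ is the current stage. Initially $x$ lies in the last window, and at the end it lies in the first.

Suppose no swap changes $x$ by more than $w/2$. When $x$ first drops below $4w$, it is at least $3.5w$, so $2w+2s\ge3.5w-18$. Since $s$ never decreases, $x$ can never again lie strictly between $2w+18$ and $3.5w-18$. This range is longer than $w/2$, so $x$ cannot reach the first window, a contradiction.

Some swap therefore moves $x$ between values $x'\ge2w$ and $x''>x'+w/2$. Each agent has only one left piece, so either all of $[1,x']$ or all of $[x'+1,x'']$ changes owner. Only two beads moved, so the recourse is at least $w/2-2$. ∎

## 4 A Lower Bound with Multiple Colors

A third color can be used to test an allocation. If all green beads are shuffled evenly into a set of red beads, then an allocation with few cuts that divides the green beads evenly must divide that set almost evenly too. We arrange red beads at many scales, so that no allocation with few cuts passes the test at all of them. Running a test will be much cheaper than repairing a failure.

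Fix $n\ge3$ and an integer $\ell\ge1$, and set
$$p=n-2,\qquad N=(k-1)(n+\ell p),\qquad H=16k\ell N,\qquad \varepsilon=\frac1{12\ell}.$$
Let $m\ge2^{\ell+6}N^3$ be a multiple of $k$. Since $2k\le N$ and $kp\ell\le2N$, we have $4kpH\le64N^3$. Hence
$$b=\left\lfloor\left(\frac m{4kpH}\right)^{1/\ell}\right\rfloor\ge2.$$
In this section, an allocation is *valid* if it is $\varepsilon$-fair and has fewer than $N$ cuts.

### 4.1 The Necklaces

The colors are green ($\mathsf G$), blue ($\mathsf B$), and $p$ shades of red ($\mathsf R_1,\dots,\mathsf R_p$). For $0\le j\le\ell$, let
$$Z_{j,i}=\bigl(\mathsf R_i\,\mathsf B^{\,b^j-1}\bigr)^H,\qquad Z_j=Z_{j,1}\cdots Z_{j,p}.$$
We call each of the $H$ repeated strings in $Z_{j,i}$ a *unit*. The base necklace is
$$S^*=\mathsf G^H\,Z_0\,Z_1\cdots Z_\ell\,Y,$$
where $Y$ is a blue block that brings the length to $m$. All color counts are divisible by $k$. The prefix ending with $Z_j$ has length at most $3pHb^j$.

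For $j\in[\ell]$, the *test necklace* $S_j$ is obtained by rearranging the prefix $\mathsf G^HZ_0\cdots Z_{j-1}$ into
$$\bigl(\mathsf G\,\mathsf R_1^{\,j}\cdots\mathsf R_p^{\,j}\bigr)^H,$$
followed by the blue beads of that prefix in their original order. The suffix $Z_j\cdots Z_\ell Y$ is untouched.

For an allocation of $S^*$ or $S_j$, let $D_j(a,i)$ be the number of beads of color $\mathsf R_i$ that agent $a$ owns in $Z_j\cdots Z_\ell$, minus the even share $(\ell+1-j)H/k$. An allocation of $S^*$ is *skewed at level $j$* if $|D_j(a,i)|\ge H/(2k)=8\ell N$ for some $a$ and $i$.

**Example 6.** Let $n=3$, $k=2$, and $\ell=1$, and consider exact fairness with three cuts. The blocks $\mathsf G^H$ and $Y$ each need a cut, so $Z_0$ or $Z_1$ is uncut. One agent thus receives all the red beads of the short block $Z_0$, and the other receives all those of the long block $Z_1$. A constant number of swaps turns $\mathsf G^HZ_0$ into $(\mathsf G\mathsf R_1)^H$. Now each agent needs about half of $Z_1$, and $\Omega(m)$ beads must change owners.

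**Lemma 7.** *Every valid allocation of $S^*$ is skewed at some level $j\in[\ell]$.*

*Proof.* Every agent owns a green bead. Every agent also owns part of $Y$, since it receives at least $\frac{11}{12}\cdot\frac mk>3pHb^\ell$ beads.

The blocks $\mathsf G^H$, $Y$, and $Z_{j,i}$ number $2+(\ell+1)p=N/(k-1)$. A block shared by all agents contains at least $k-1$ cuts. Hence some agent $a$ owns nothing in some block $Z_{j,i}$, which gives
$$D_j(a,i)-D_{j+1}(a,i)=-H/k.$$
One of the two terms has absolute value at least $H/(2k)$. Its index lies in $[\ell]$, because $D_{\ell+1}=0$ and $|D_0|\le\varepsilon(\ell+1)H/k\le H/(6k)$. ∎

**Lemma 8.** *Every valid allocation of $S_j$ has $|D_j(a,i)|\le5\ell N$ for all $a$ and $i$.*

*Proof.* Suppose $a$ owns $g$ green beads, so $|g-H/k|\le\varepsilon H/k$. In each copy of $\mathsf G\mathsf R_1^{\,j}\cdots\mathsf R_p^{\,j}$, take the number of $\mathsf R_i$ beads owned by $a$ and subtract $j$ times the number of green beads owned by $a$. The result is zero if the copy is uncut and lies in $[-j,j]$ otherwise. Thus the number of $\mathsf R_i$ beads that $a$ owns in the rearranged prefix is within $jN$ of $jg$.

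The total number of $\mathsf R_i$ beads owned by $a$ is within $\varepsilon(\ell+1)H/k$ of $(\ell+1)H/k$. Subtracting gives
$$|D_j(a,i)|\le jN+\varepsilon(j+\ell+1)\frac Hk\le\ell N+\frac H{4k}=5\ell N.\qquad∎$$

**Lemma 9.** *Consider a valid allocation of $S^*$ that is skewed at level $j$, and any valid allocation of $S_j$. They disagree on at least $\ell Nb^j$ beads of $Z_j\cdots Z_\ell$.*

*Proof.* By Lemma 8, they disagree on at least $3\ell N$ red beads there. These beads lie in distinct units, each of length at least $b^j$. Fewer than $2N$ units contain a cut of either allocation. On each of the remaining units, of which there are at least $\ell N$, the allocations disagree at every bead. ∎

### 4.2 The Swap Sequence

Let *test $j$* be a shortest sequence of swaps that carries out the rearrangement from $S^*$ to $S_j$, followed by its reversal. Every pair of beads whose order changes contains a bead that is not blue. The prefix has at most $2p\ell H$ such beads and has length at most $3pHb^{j-1}$. Test $j$ therefore consists of at most $12p^2\ell H^2b^{j-1}$ swaps, none of them between two blue beads.

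Let $E_1$ be test $1$. For $j>1$, let $E_j$ be test $j$ followed by $b$ copies of $E_{j-1}$. The sequence $E_j$ starts and ends at $S^*$ and moves no bead of $Z_j\cdots Z_\ell$.

**Theorem 10.** *Let $n\ge3$, $k\ge2$, $\ell\ge1$, and $N=n(k-1)+\ell(n-2)(k-1)$. Let $m\ge2^{\ell+6}N^3$ be a multiple of $k$. Along any number of repetitions of $E_\ell$, every sequence of $\frac1{12\ell}$-fair allocations with fewer than $N$ cuts has average recourse*
$$\Omega\bigl(m^{1/\ell}/N^6\bigr)$$
*per swap. The implied constant is absolute.*

*Proof.* A *checkpoint* is the allocation held at the end of a copy of $E_1$. We claim that if every checkpoint in a copy of $E_j$ is skewed at some level in $[j]$, then the total recourse during that copy is at least $\ell Nb^j$.

We use induction on $j$. Suppose some checkpoint is skewed at level $j$, as must be the case when $j=1$. Compare it with the allocation held in the middle of the opening test, when the necklace is $S_j$. Lemma 9 gives the claim. Otherwise, every checkpoint is skewed at a level in $[j-1]$. Then each of the $b$ copies of $E_{j-1}$ has recourse at least $\ell Nb^{j-1}$, and the claim again follows.

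By Lemma 7, the claim applies to every copy of $E_\ell$. Such a copy contains $b^{\ell-j}$ copies of test $j$, and hence at most $12p^2\ell^2H^2b^{\ell-1}$ swaps in all. The average recourse is at least
$$\frac{\ell Nb^\ell}{12p^2\ell^2H^2b^{\ell-1}}=\frac b{3072\,(kp\ell)^2\,\ell N}\ge\frac b{12288\,\ell N^3}.$$
Finally, $b\ge m^{1/\ell}/(128N^{3/\ell})$ and $\ell N^{3+3/\ell}\le N^6$. ∎

The swap sequence does not depend on the allocations. The theorem therefore covers randomized algorithms and algorithms that know the future.

### 4.3 Frequent Colors

Almost all beads of $S^*$ are blue. For exact fairness, this is not essential.

**Proposition 11.** *With the parameters of Theorem 10, there is a necklace of length between $m$ and $nm$, with at least $m/2$ beads of every color, on which every algorithm using fewer than $N$ cuts has amortized recourse $\Omega(m^{1/\ell}/(nN^6))$.*

*Proof.* After each blue bead of $S^*$, attach one bead of every other color. The block $Y$ alone has at least $m/2$ beads, so every color is now that frequent. Move each blue bead together with its attached beads. Each original swap is then simulated by at most $n$ swaps.

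Take a fair allocation with fewer than $N$ cuts, and delete the attached beads. This adds no cuts. For each color, the number of attached beads owned by an agent is within $N$ of that agent's number of blue beads, which is exactly the even share. So every remaining count is within $N\le\varepsilon H/k$ of its target. Every color of $S^*$ has at least $H$ beads, so the resulting allocation is valid, and Theorem 10 applies. ∎

## 5 An Upper Bound with Multiple Colors

We now split $\ell$ smoothed copies of the necklace, one for each scale. A swap barely affects a coarse copy, so its splitting rarely needs repair. Each finer splitting differs from the next coarser one only near the cuts of the latter.

### 5.1 Smoothing

In this section, let $b\ge2$ be the least power of two with $b^\ell\ge m$. Set $w_j=b^j$ and $C=(2\ell-1)d$. At *level* $j$, send the bead at position $x$ to the random point
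$$w_j\left\lfloor\frac{x+u}{w_j}\right\rfloor+v,$$
where $u\in\{0,\dots,w_j-1\}$ and $v\in[0,w_j)$ are independent and uniform.

Summing over the beads of each color gives $n$ densities. They are constant on each *cell* $[cw_j,(c+1)w_j)$, $c\in\mathbb Z$, and their sum is at most $1$. Let $V_j(\pi)$ be the share matrix for these densities. At level $0$, the bead at $x$ simply occupies $[x,x+1)$. We write $\|\cdot\|$ for the sum of the absolute values of the entries of a matrix.

**Lemma 12.** *Let $\pi$ be a continuous allocation.*

1. *A swap changes $V_j(\pi)$ by at most $4/w_j$ in norm.*
2. *For independent uniform $z\in\{0,\dots,b-1\}$ and $v\in[0,w_{j+1})$, we have $V_{j+1}(\pi)=\mathbb E\,V_j(\pi\circ\tau_{z,v})$, where*
$$\tau_{z,v}(y)=w_{j+1}\left\lfloor\frac{y+zw_j}{w_{j+1}}\right\rfloor+v.$$

*Proof.* Each swapped bead changes cell for only one of the $w_j$ values of $u$. Moving a bead between agents changes the matrix by at most $2$ in norm. This proves the first claim.

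For the second, $\tau_{z,v}$ maps the whole level-$j$ cell with index $\lfloor(x+u)/w_j\rfloor$ to the point
$$w_{j+1}\left\lfloor\frac{x+u+zw_j}{w_{j+1}}\right\rfloor+v,$$
and $u+zw_j$ is uniform on $\{0,\dots,w_{j+1}-1\}$. ∎

Each $\tau_{z,v}$ is nondecreasing, so composing with it adds no cuts. It moves every point by less than $2w_{j+1}$.

Let $F$ be the matrix whose entries in column $i$ all equal $m_i/k$. Rounding removes any error smaller than one bead.

**Lemma 13.** *If $\|V_0(\pi)-F\|<1$, then there is a fair allocation that gives each position $x$ to an agent owning part of $[x,x+1)$ under $\pi$. It has no more cuts than $\pi$.*

*Proof.* Let $X$ be a set of beads of color $i$, and let $A$ be the set of agents owning parts of them. Then $|X|<|A|m_i/k+1$, so $|X|\le|A|m_i/k$. By Hall's theorem, the beads of color $i$ can be assigned to partial owners with at most $m_i/k$ per agent, and hence with exactly that many. The resulting owners are the values of $\pi$ at an increasing sequence of points, so no cuts are added. ∎

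### 5.2 The Smooth Algorithm

Let $\lambda$ be the power of two in $[8\ell,16\ell)$, and set $T_j=\max\{1,w_j/\lambda\}$. Note that $T_j$ divides $T_{j+1}$. Let $\delta$ be the largest integer power of two not exceeding $1/(4\ell C)$. To *snap* a continuous allocation $\pi$ is to replace it by $y\mapsto\pi(\delta\lfloor y/\delta\rfloor)$. This puts all cuts in $\delta\mathbb Z$ without increasing their number.

We maintain snapped allocations $\pi_{\ell-1},\dots,\pi_0$, which are rebuilt as follows.

- To rebuild $\pi_{\ell-1}$, apply Theorem 1 to the densities of level $\ell-1$, and snap.
- To rebuild $\pi_j$ for $j<\ell-1$, list the allocations $\pi_{j+1}\circ\tau_{z,v}$ for $0\le z<b$ and $v\in\delta\mathbb Z\cap[0,w_{j+1})$. The length of this list is a power of two. Apply Lemma 3 with the densities of level $j$, and snap.

Initially we build all levels. After swap number $t$, we rebuild every level $j$ with $T_j\mid t$, from coarsest to finest. We then round $\pi_0$ using Lemma 13. Call this procedure Smooth.

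**Theorem 14.** *For all $n$, $k$, and $\ell\ge1$, Smooth uses $(2\ell-1)n(k-1)$ cuts and has amortized recourse $O(\ell^3nk\,m^{1/\ell})$. If $n$ and $k$ are fixed and $\ell\le\log_2m$, its amortized update time after initialization is $(m^{1/\ell}\log m)^{O(1)}$, with an exponent that depends only on $n$ and $k$.*

*Proof.* The coarsest level has at most $d$ cuts, and each further level adds at most $2d$. So every level has at most $C$ cuts.

Next we check that rounding is possible. The cuts of $\pi_{j+1}$ lie in $\delta\mathbb Z$, so restricting $v$ to that grid does not change the expectation in Lemma 12. Before snapping, a rebuilt $\pi_j$ thus satisfies $V_j(\pi_j)=V_{j+1}(\pi_{j+1})$, or $V_j(\pi_j)=F$ if $j=\ell-1$. Snapping changes owners on a set of length at most $C\delta$, so it adds error at most $2C\delta\le1/(2\ell)$.

The allocation $\pi_j$ then remains in use for $T_j-1<w_j/\lambda$ further swaps. By Lemma 12, these add error less than $4/\lambda\le1/(2\ell)$. By downward induction, after every update,
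$$\|V_j(\pi_j)-F\|<(\ell-j)/\ell.$$
Taking $j=0$ shows that Lemma 13 applies.

To bound the recourse, let $j$ be the coarsest level rebuilt in an update. If $j=\ell-1$, the recourse is at most $m\le w_{j+1}$. Otherwise, $\pi_{j+1}$ is unchanged, and both the old and the new allocation were derived from it.

For each level $j'\le j$, the value of $\pi_{j'}$ at any point is the value of $\pi_{j'+1}$ at a point less than $3w_{j'+1}$ away. Summing over levels, both the old and the new owner of position $x$ are values of $\pi_{j+1}$ at points less than $7w_{j+1}$ from $x$. They agree unless $x$ is that close to a cut of $\pi_{j+1}$. Counting the two swapped beads, the recourse is at most $14Cw_{j+1}+2$.

During $t$ swaps, level $j$ is rebuilt at most $t/T_j\le\lambda t/w_j$ times. The amortized recourse is therefore at most
$$2+14\,\ell C\lambda b=O(\ell^3nk\,m^{1/\ell}).$$
The running time is established in Appendix B. ∎

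### 5.3 The Resulting Trade-off

**Corollary 15.** *Fix $n\ge3$ and $k\ge2$.*

1. *For fixed $r\ge0$, the optimal amortized recourse per swap with $n(k-1)+r$ cuts is $\Omega(m^{1/\ell_1})$ and $O(m^{1/\ell_2})$, where*
$$\ell_1=1+\left\lfloor\frac r{(n-2)(k-1)}\right\rfloor,\qquad \ell_2=1+\left\lfloor\frac r{2n(k-1)}\right\rfloor,\qquad \ell_1\le6\ell_2.$$
*It is $\Theta(m)$ if $r<(n-2)(k-1)$. When owners are stored explicitly, the optimal amortized update time is $m^{\Theta(1/(r+1))}$.*
2. *For polylogarithmic amortized recourse, $\Theta(\log m/\log\log m)$ cuts are necessary and sufficient. The same holds for polylogarithmic amortized update time with explicit owners.*

*Proof.* For the first part, apply Theorem 10 with $\ell_1$ and Theorem 14 with $\ell_2$. The inequality $\ell_1\le6\ell_2$ follows from $r<2n(k-1)\ell_2$ and $2n\le6(n-2)$.

For sufficiency in the second part, apply Theorem 14 with $\ell=\lceil\log m/\log\log m\rceil$. For necessity, suppose the recourse is $O(\log^\gamma m)$ for a constant $\gamma\ge0$, and take
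$$\ell=\left\lfloor\frac{\log m}{(\gamma+7)\log\log m}\right\rfloor.$$
Then $N=O(\log m)$, and $m\ge2^{\ell+6}N^3$ for large $m$. With fewer than $N$ cuts, Theorem 10 would force recourse $\Omega(\log^{\gamma+1}m)$. Hence at least $N\ge\ell$ cuts are needed. ∎

## A Averaging Continuous Allocations

*Proof of Lemma 3.* We replace a list of $2s$ allocations by a list of $s$ allocations with the same mean share matrix, raising the mean number of cuts by at most $d/s$. At each point, each new allocation will agree with an old one. Repeating this until one allocation remains adds less than $d(1+\frac12+\frac14+\cdots)=2d$ cuts.

Pair the allocations arbitrarily as $(\alpha_q,\beta_q)$ for $q\in[s]$. Take a bounded interval containing the supports of all $f_i$, and place $s$ copies of it end to end. For each $a\in[k-1]$ and $i\in[n]$, consider the function that equals
$$\bigl(\mathbf 1[\alpha_q=a]-\mathbf 1[\beta_q=a]\bigr)f_i$$
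on copy $q$. By Theorem 2, some $\{-1,1\}$-valued function with at most $d$ sign changes is orthogonal to these $d$ functions. Let $\chi_q$ be its restriction to copy $q$, taken right-continuous and extended to $\mathbb R$ without further sign changes.

Let $\gamma_q^+$ follow $\alpha_q$ where $\chi_q=1$ and $\beta_q$ elsewhere. Let $\gamma_q^-$ make the opposite choices. Then
$$V(\gamma_q^+)+V(\gamma_q^-)=V(\alpha_q)+V(\beta_q).$$
By orthogonality, $\sum_qV(\gamma_q^+)$ and $\sum_qV(\gamma_q^-)$ agree in their first $k-1$ rows. They have the same column sums, so they are equal. Both new lists therefore have the original mean share matrix.

Where $\chi_q$ does not change sign, the pair $\gamma_q^\pm$ has as many cuts as the pair $\alpha_q,\beta_q$. Each sign change adds at most two cuts. Hence one of the two new lists has at most half the original total number of cuts, plus $d$. We keep that list. ∎

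## B Time Complexity of Smooth

Fix $n$ and $k$, and let $\ell\le\log_2m$. Then $C=O(\log m)$ and $w_\ell\le m^2$. Call a quantity *small* if it is $(b\log m)^{O(1)}$. We store the mass of each color in each cell. A swap changes $O(1)$ of these values per level. We first show that one rebuild takes small time.

**The lists.** Consider a level $j<\ell-1$. Its list has length $m^{O(1)}$, so the proof of Lemma 3 takes $O(\log m)$ rounds. For fixed $z$, the allocation $\pi_{j+1}\circ\tau_{z,v}$ changes only when $v$ passes the residue of a cut modulo $w_{j+1}$. The list thus has at most $Q=b(C+1)$ distinct members, which we store with multiplicities.

In each round, we first pair equal copies of these original members. Such a pair yields one copy of itself and can be left out when Theorem 2 is applied. At most $Q$ original members remain unpaired. Inductively, there are at most $Q$ other members, so the round creates at most $Q$ new ones.

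**One round.** All members agree outside the $O(Cb)$ level-$j$ cells within distance $2w_{j+1}$ of a cut of $\pi_{j+1}$. The original members have at most $QC$ cut positions in total, and each round adds at most $d$ more. The functions given to Theorem 2 are therefore step functions with a small number of pieces.

We try every placement of the at most $d$ sign changes among these pieces. Each placement gives a linear feasibility problem over a bounded region in at most $d$ variables. Since $d$ is constant, the number of problems is small, and Theorem 2 guarantees that one is feasible.

The coefficient matrices have $O(\log m)$-bit entries, and earlier cut positions appear only on the right-hand sides. Choosing a vertex solution thus multiplies the common denominator of all cut positions by $m^{O(1)}$ per round. All numbers have $O(\log^2m)$ bits, and snapping restores $O(\log m)$ bits.

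**The remaining steps.** The coarsest level has $O(b)$ nonempty cells. We find its splitting by the same enumeration, also trying all owners for the at most $d+1$ intervals. Rounding is a matching problem on the at most $C$ beads that $\pi_0$ divides. Finally, we compare the old and new lists of cuts and overwrite the owners on the ranges where the allocations differ.

An update makes at most $\ell$ rebuilds, so it takes small time plus time proportional to its recourse. With $b\le2m^{1/\ell}$, this proves the time bound in Theorem 14. ∎
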